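# Counting the False Edges of a Chow–Liu Draft: An Information Theory Based Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many edges of a Chow–Liu tree can be wrong when the underlying belief network is not a tree. We assume a faithful distribution and exact mutual information values. Let the network be a rooted tree with $k$ additional arcs. For discrete attributes with at most $r$ values and table entries at least $\gamma$, put $\Lambda=\log(1/\gamma)$. For small $\gamma$, the worst-case number of false edges is $\Theta(k\Lambda/\log\Lambda)$ when $r=2$, and $\Theta(k\Lambda\log\Lambda)$ for each fixed $r\ge3$. For linear Gaussian networks it is $\Theta(k^2)$. None of these bounds depends on the number of attributes. The upper bounds hold for all network structures if $k$ counts the surplus parents of nodes on loops. Polytrees have no such stability: one arc added to a binary polytree on $N$ nodes can make $N-3$ edges false, with all table entries at least $1/4$.

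## 1 Introduction

A belief network describes a joint distribution by a directed acyclic graph and one conditional distribution per node. The learning algorithm of [Cheng *et al.*, 1997] starts from a *draft*, the maximum spanning tree for pairwise mutual information, and repairs it with conditional independence tests. Its authors argue informally that the draft is close to the true graph. We ask how close it must be.

The usual guarantees for this tree are of two kinds. Those of the first kind say that it is the best tree approximation to the distribution [Chow and Liu, 1968], which does not tell us whether its edges are true. Those of the second kind say that it is exactly right for a tree or a polytree [Chow and Liu, 1968; Rebane and Pearl, 1987]. They no longer apply once a single loop appears.

Two facts make the question delicate. First, one extra arc can affect the whole draft, because a node that observes both ends of a long path may know more about each node of the path than that node's neighbors do. Second, the draft depends only on the order of the mutual informations, so an arbitrarily small advantage produces an error.

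We show that the damage is nevertheless bounded independently of the size of the network, and we find its order. The table gives the worst case over faithful networks that are rooted trees with $k$ additional arcs. The mutual informations are exact. In the discrete rows, all table entries are at least $\gamma$, where $\gamma$ is below an absolute constant, and $\Lambda=\log(1/\gamma)$.

| Attributes | False edges | Propositions |
|---|---|---|
| binary | $\Theta(k\Lambda/\log\Lambda)$ | 2, 4 |
| at most $r$ values, $r\ge 3$ fixed | $\Theta(k\Lambda\log\Lambda)$ | 1, 4 |
| linear Gaussian, $k\ge2$ | $\Theta(k^2)$ | 3, 5 |

Section 2 gives the background. Section 3 proves the upper bounds. Section 4 constructs networks that attain them and treats polytrees. Section 5 discusses related work and limitations.

## 2 Drafts and Loops

Every network in this paper is *faithful*: its conditional independences are exactly its d-separations. Logarithms are natural, and the *weight* of a pair of nodes is their mutual information.

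The draft examines the pairs of positive weight in decreasing order, with ties broken arbitrarily, and keeps each pair that closes no cycle. A draft edge is *false* if its ends are not adjacent in the network. An arc is *missing* if the draft does not contain it.

If the network has $N$ nodes and $c$ components, it has at least $N-c$ arcs, and the draft has at most $N-c$ edges. So there are no more false edges than missing arcs. Discarding the pairs below a positive threshold only removes draft edges, so our upper bounds on false edges hold for every threshold.

**Definition 1** A *loop* is a cycle of the network with directions ignored. A *junction* is a node that lies on a loop and has at least two parents. The *excess* of the network is $k=\sum_v(|\mathrm{pa}(v)|-1)$, summed over the junctions.

A polytree has excess $0$. A rooted tree with $k$ additional arcs has excess $k$.

**Definition 2** A discrete network is *$\gamma$-positive* if every entry of every table, including the tables of the roots, is at least $\gamma$. We put $\Lambda=\log(1/\gamma)$ and assume that $\gamma$ is below a sufficiently small absolute constant.

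We use three standard facts.

**(A)** If some pair across a cut has positive weight, the draft contains a heaviest pair across that cut.

**(B)** If $a,b$ are adjacent, $x-a-b-y$ is a Markov chain and $(x,y)\ne(a,b)$, then $I(x;y)<I(a;b)$. Indeed, if $y\ne b$ then $I(x;y)\le I(a;y)=I(a;b)-I(a;b|y)$, and the last term is positive by faithfulness. The case $x\neq a$ is symmetric.

**(C)** If $U-A-B$ is a Markov chain and the channel from $A$ to $B$ ignores its input with probability $1-\theta$, then $I(U;B)\le\theta I(U;A)$. This follows from convexity and data processing.

## 3 The Errors of the Draft

### 3.1 Reduction to Chains

**Definition 3** An *exposed chain* of length $m$ consists of distinct nodes $L=X_0,X_1,\dots,X_{m+1}=R$ and *witnesses* $Z_1,\dots,Z_m$. The $X_j$ lie in this order on a directed path whose nodes have one parent each. Each $Z_j$ is independent of $(X_1,\dots,X_m)$ given $(L,R)$, and
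$$I(X_j;Z_j)\ge\max(E_{j-1},E_j),\qquad\text{where }E_j=I(X_j;X_{j+1}).$$

The $X_j$ form a Markov chain. Deleting some of them, ends included, leaves an exposed chain. Since $L$ and $R$ are independent given $X_j$,
$$\max(E_{j-1},E_j)\le I(X_j;L,R)\le I(X_j;L)+I(X_j;R).\tag{1}$$
In a $\gamma$-positive network, all marginal and forward transition probabilities of the chain are at least $\gamma$. Also $P(X_i=x|X_j=y)\ge\gamma P(X_i=x)$ for $i<j$. Thus (C) applies in both directions with $\theta=1-\gamma$.

**Lemma 1** *Suppose that a network has excess $k$, and that every exposed chain whose witnesses are junctions has length at most $m$. Then at most $4k(m+3)$ arcs are missing.*

Proof: Call an arc a *loop arc* if it lies on a loop, and a *bridge* otherwise.

First let $a\to b$ be a bridge, with $b$ not a junction. Take $x$ on the side of $a$ and $y$ on the side of $b$. If $y$ is neither $b$ nor a descendant of $b$, then $I(x;y)=0$. Otherwise $x-a-b-y$ is a Markov chain, because $b$ either has no other parent or lies on no loop. By (A) and (B), the bridge is in the draft.

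Call a node *plain* if it has one parent and exactly two loop arcs, one entering and one leaving. A *run* is a maximal directed path of plain nodes joined by loop arcs.

At most $2k$ arcs enter junctions, and only junctions have more loop arcs entering than leaving. Hence at most $2k$ nodes have more loop arcs leaving than entering. These include every node that is entered by a loop arc and is neither plain nor a junction, and each such node has one parent. So at most $4k$ arcs either enter a junction or are loop arcs entering a node that is not plain. Each run is followed by such an arc, so there are at most $4k$ runs. Counting also the arc into each run, at most $8k$ missing arcs lie outside the runs.

It remains to show that a run from $L$ to $R$ with missing arcs $\alpha_0,\dots,\alpha_n$, in this order, gives an exposed chain of length $n$ with junctions as witnesses. All bridges at a plain node point away from it. We say that the nodes beyond these bridges *hang* from it.

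For $1\le j\le n$, let $U_j$ consist of the run nodes between $\alpha_{j-1}$ and $\alpha_j$ and the nodes hanging from them. By (A), the draft has an edge $(x,y)$ with $x\in U_j$ and $y\notin U_j$ that is at least as heavy as both arcs. It differs from both, since they are missing. Let $X_j$ be $x$, or the run node from which $x$ hangs. Then $I(X_j;y)\ge I(x;y)$.

Suppose that $y$ is in the run, hangs from it, or is not a descendant of $R$. Then $x$ and $y$ are the ends of a Markov chain through $\alpha_{j-1}$ or $\alpha_j$, contrary to (B). So $y$ is reached by a directed path that starts with the loop arc leaving $R$.

If $y$ is not a junction, its predecessor on this path d-separates it from $X_j$. We may then replace $y$ by that predecessor without decreasing $I(X_j;y)$. The predecessor is never $R$, by (B) applied to $\alpha_j$. We therefore arrive at a junction $Z_j$.

Every path from $Z_j$ to an interior node of the run has $L$ or $R$ as a non-collider, which gives the required independence. Finally, $E_j$ is at most the weight of $\alpha_j$ by data processing. Q.E.D.

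### 3.2 Attributes with $r$ Values

In this subsection, $a\lesssim b$ means $a\le Cr^Cb$ for an absolute constant $C$. The next lemma says that when a step of a chain loses little information, that information is close to the entropy of a partition.

**Lemma 2** *Let $X-Y-R$ be a Markov chain in which $R$ has at most $r$ values and $P(R=t|Y=y)\ge\gamma$ for all $t,y$. Let $\eta>0$, and suppose that $I(X;Y|R)\le\eta$ and $I(Y;R|X)\le\eta$. Link two values $t,t'$ of $R$ when*
$$\sum_x\min\{P(x,t),P(x,t')\}\ge\tau:=200r^3\eta,$$
*and let $W$ be the connected class containing $R$. With $\sigma=\min_t|\log(P(R=t)/\eta)|$,*
$$|I(X;R)-H(W)|\lesssim\eta\Big(1+\frac{\Lambda}{1+\sigma}\Big).$$

Proof: Let $D(\mu,\nu)=\sum(\sqrt\mu-\sqrt\nu)^2$. This function is convex, and $\sqrt D$ is a metric. It is at most $2$, at most the Kullback–Leibler divergence, and at most $\|\mu-\nu\|_1$. Since $\nu\le2\mu+2(\sqrt\mu-\sqrt\nu)^2$,
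$$\mathbb E_\nu g\le2\mathbb E_\mu g+2D(\mu,\nu)\qquad(0\le g\le1).\tag{2}$$
Write $M_x$, $M_y$ and $\pi_c$ for the laws of $R$ given $X=x$, $Y=y$ and $W=c$.

*Step 1: the posteriors are close to the laws $\pi_c$.* We have $\mathbb E D(M_X,M_Y)\le I(Y;R|X)\le\eta$. Making $X$ and $Y$ independent given $R$ changes the joint law by at most $\eta$ in $D$. By (2), the expectation is then at most $6\eta$. Choosing the best $y$ for each $t$ gives laws $K_t$ with
$$\sum_{x,t}P(x,t)D(M_x,K_t)\le6\eta.\tag{3}$$
Linked values therefore satisfy $\tau D(K_t,K_{t'})\le12\eta$. So the laws $K_t$ of one class are within $1/(4\sqrt r)$ of each other in $\sqrt D$. For each class $c$, choose a value $h_c$ to which one of these laws gives probability at least $1/r$.

Let $t(x)$ be a most probable value under $M_x$, and let $V$ be the class of $t(X)$. By (3), $\mathbb ED(M_X,K_{t(X)})\le6r\eta$. Hence, outside an event of probability at most $96r^2\eta$, we have $\sqrt{D(M_X,K_{t(X)})}\le1/(4\sqrt r)$, and so $M_X(h_V)\ge1/(4r)$. A second use of (3) gives
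$$\mathbb ED(M_X,K_{h_V})\le192r^2\eta+24r\eta.$$
By convexity, the same bound holds with $M_X$ replaced by the law of $R$ given $V$.

Values in different classes are not linked, and $P(x,t)\le P(x,t(x))$. Thus $P(V\ne W)\le r^2\tau$. For any events $A,B$ of positive probability,
$$P(A)\,\|P(\cdot|A)-P(\cdot|B)\|_1\le2P(A\triangle B).$$
Apply this to $\{V=c\}$ and $\{W=c\}$ and sum over $c$. The triangle inequality now gives $\mathbb ED(M_X,\pi_V)\lesssim\eta$. Consequently, for both $U=X$ and $U=Y$,
$$\mathbb ED(M_U,\pi_{v(U)})\lesssim\eta,\tag{4}$$
where $v(U)$ is a class that minimizes $D(M_U,\pi_c)$.

*Step 2: good outcomes.* Put $\lambda_U=\log(M_U(R)/\pi_W(R))$. Then $|\lambda_U|\le\Lambda$ and $\mathbb E\lambda_U=I(U;R)-H(W)$. Call $U$ *good* when $M_U(R)/\pi_{v(U)}(R)\in[1/2,2]$, and *bad* otherwise. If $U$ is good then $v(U)=W$.

Let $\mu(u,t)=P(u)M_u(t)$ and $\nu(u,t)=P(u)\pi_{v(u)}(t)$. On bad outcomes, $(\sqrt\mu-\sqrt\nu)^2\ge\max(\mu,\nu)/12$. By (4), both laws give the bad set probability $\lesssim\eta$. On $[1/2,2]$ we have $z\log z=z-1+O((\sqrt z-1)^2)$. Hence
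$$|\mathbb E[\lambda_U;\ U\text{ good}]|\lesssim\eta.$$

*Step 3: both are bad.* Call this event $B$. A value $t$ with $P(t)\le e^{-\sigma}\eta$ contributes at most $\eta/(1+\sigma)$ to $P(B)$.

Every other value has $P(t)\ge e^\sigma\eta$. Given $R=t$, let $a$ and $b$ be the probabilities that $X$ and $Y$, respectively, are bad. Then $a,b\lesssim\eta/P(t)$. The Donsker–Varadhan inequality $\mathbb E_\mu g\le KL(\mu\|\nu)+\log\mathbb E_\nu e^g$, with $g=\sigma1_B$, gives
$$\sigma P(B|R=t)\le I(X;Y|R=t)+abe^\sigma.$$
So $\sigma P(B,R=t)\lesssim\eta$. Since also $P(B)\lesssim\eta$, we obtain $P(B)\lesssim\eta/(1+\sigma)$. The event $B$ thus contributes $\lesssim\Lambda\eta/(1+\sigma)$ to $|\mathbb E\lambda_U|$.

*Step 4: exactly one is bad.* Call this event $B'$, so that $P(B')\lesssim\eta$. The law $P'(x,y,t)=P(x,y)M_x(t)$ satisfies $D(P,P')\le\eta$. By (2),
$$\mathbb E[M_X(R)/M_Y(R);\ B']=P'(B')\lesssim\eta.$$
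If only $X$ is bad, then $\lambda_X\le\log2+M_X(R)/M_Y(R)$. If only $Y$ is bad, the same bound holds for $-\lambda_Y$.

Together, these steps give the required upper bound on $\mathbb E\lambda_X$ and lower bound on $\mathbb E\lambda_Y$. The lemma follows because $\mathbb E\lambda_Y-\mathbb E\lambda_X=I(Y;R|X)\le\eta$. Q.E.D.

**Proposition 1** *In a faithful $\gamma$-positive network of excess $k$ whose attributes have at most $r$ values, at most $Cr^Ck\Lambda\log\Lambda$ arcs are missing, where $C$ is an absolute constant.*

Proof: By Lemma 1, it suffices to bound the length $m\ge3$ of an exposed chain. Put
$$\delta_j=I(X_{j+1};R|X_j)=I(X_{j+1};R)-I(X_j;R).$$

We first show that these numbers occupy few scales. For $2\le j\le m-1$, (C) gives $I(X_j;L)\le(1-\gamma)E_{j-1}$. By (1), $I(X_j;R)\ge\gamma E_{j-1}\ge\gamma I(X_j;L)$. Symmetrically, $I(X_j;L)\ge\gamma I(X_j;R)$. With $A=I(X_{m-1};R)>0$, it follows that
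$$I(X_2;R)\ge\gamma I(X_2;L)\ge\gamma I(X_{m-1};L)\ge\gamma^2A.$$
Also $\delta_j\ge\gamma I(X_{j+1};R)$ by (C). Thus $\gamma^3A\le\delta_j\le A$ for $1\le j\le m-2$.

Next, expanding $I(X_{j+1};X_j,L,R)$ in two ways and using (1) gives
$$I(X_j;X_{j+1}|L,R)=E_j+\delta_j-I(X_{j+1};L,R)\le\delta_j.$$

Fix $\eta$, and let $J(\eta)$ be the set of $j\in[1,m-2]$ with $\eta/2<\delta_j\le\eta$. For such $j$, apply Lemma 2 to $X_j-X_{j+1}-R$ given $L=l$, with $\eta/P(l)$ in place of $\eta$. Averaging over $l$ gives
$$|I(X_j;R|L)-H(W_j|L)|\lesssim\eta\Big(1+\frac\Lambda{1+\sigma(\eta)}\Big),\qquad\sigma(\eta)=\min_{l,t}\Big|\log\frac{P(l,t)}\eta\Big|.$$

Given $L=l$, the variable $X_j$ is obtained from $X_{j+1}$ by a channel that does not depend on $R$. So the sums of minima that define the links cannot increase with $j$, and for each $l$ the partitions only become finer. Hence $H(W_j|L)$ takes at most $r^2$ values on $J(\eta)$.

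On the other hand, $I(X_j;R|L)$ increases by $\delta_j$ at step $j$. Its values on $J(\eta)$ are therefore more than $\eta/2$ apart, and
$$|J(\eta)|\lesssim1+\frac{\Lambda}{1+\sigma(\eta)}.$$
Sum this over $\eta=2^{-i}A$ with $0\le i\le5\Lambda$. Each of the at most $r^2$ pairs $(l,t)$ contributes a harmonic sum of size $O(\log\Lambda)$. Thus $m\lesssim\Lambda\log\Lambda$. Q.E.D.

### 3.3 Binary Attributes

In this subsection, $\lesssim$ hides only absolute constants. Relabel the values so that all correlations in the chain are positive. Put
$$\theta_{ij}=P(X_j=1|X_i=1)-P(X_j=1|X_i=0).$$
The channel from $X_i$ to $X_j$ copies its input with probability $\theta_{ij}$ and otherwise ignores it. These numbers multiply along the chain in either direction.

The only consequence of $\gamma$-positivity that we need is that all joint probabilities of two nodes are at least $\gamma^2$. We may therefore reverse the chain. Call the chain *quiet* if $\theta_{0,m+1}\ge0.99$ and $\theta_{m+1,0}\ge0.99$.

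**Lemma 3** *A binary exposed chain of length $m$ in a $\gamma$-positive network contains a quiet one of length $\Omega(m)-O(\log\Lambda)$.*

Proof: By (1) and (C), $\theta_{j-1,0}+\theta_{j+1,m+1}\ge1$. Take $j$ in the middle. After reversal if necessary, about half of the chain has forward coefficient at least $1/2$.

Since $-\log\theta$ is additive, a stretch whose coefficient exceeds a positive constant splits into $O(1)$ stretches with coefficient at least $0.99$. So we may assume $\theta_{0,m+1}\ge0.99$.

The nodes with $\theta_{j0}>1/2$, and those with $\theta_{m+1,j}>e^{-21}$, split in the same way into $O(1)$ quiet stretches. It remains to show that there are only $O(\log\Lambda)$ other nodes.

Let $X_j$ be such a node. Then
$$\mathrm{Var}R/\mathrm{Var}X_j=\theta_{j,m+1}/\theta_{m+1,j}\ge0.99e^{21}.$$
All marginals in the chain differ by at most $0.01$. So one value, say $1$, has probability at most $0.02$ at every node. Write
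$$p_i=P(X_i=1),\qquad x_i=\log(p_{m+1}/p_i),\qquad\beta_i=P(X_{i+1}=0|X_i=1).$$
Then $20\le x_j\le2\Lambda$ and $p_j<10^{-9}$. Let $f=P(X_j=1,R=0)$. Counting the trajectories with a single change of value gives $f\ge0.98p_j\sum_{i\ge j}\beta_i$.

Since $\theta_{j0}\le1/2$, we have $I(X_j;L|R)\le H(X_j|R)/2$. By (1),
$$H(X_j|X_{j+1})\ge H(X_j|L,R)\ge H(X_j|R)/2.$$
With $\varphi(z)=z\log(e/z)$, the two sides satisfy
$$H(X_j|X_{j+1})\le p_j(x_j-x_{j+1}+2)+\varphi(p_j\beta_j),\qquad H(X_j|R)\ge0.99p_jx_j+0.9\varphi(f).$$
So either $x_{j+1}<0.8x_j$, or $\varphi(p_j\beta_j)\ge p_j+0.45\varphi(f)$.

The first case occurs $O(\log\Lambda)$ times, because $x_i$ never exceeds an earlier value by more than $0.02$. In the second case, $\beta_j\gtrsim1/\Lambda$ and $p_j\beta_j\ge f/10$. The tail sum $\sum_{i\ge j}\beta_i\le1$ then shrinks by a constant factor, so this case also occurs $O(\log\Lambda)$ times. Q.E.D.

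**Proposition 2** *In a faithful $\gamma$-positive binary network of excess $k$, at most $O(k\Lambda/\log\Lambda)$ arcs are missing.*

Proof: By Lemmas 1 and 3, it suffices to bound the length of a quiet exposed chain.

*Step 1: a single witness.* The weight $I(X_j;Z_j)$ is convex in the pair $(P(Z_j=1|X_j=0),P(Z_j=1|X_j=1))$. This pair ranges over a polygon whose vertices are given by likelihood ratio tests on $(L,R)$. Up to complement, these tests are a constant, $L$, $R$, $L\wedge R$ and $L\vee R$.

For $2\le j\le m-1$, the first three are too weak, by (C). Keep the more frequent of the last two, delete the other interior nodes, and exchange the labels $0$ and $1$ if necessary. We may now assume that every witness is $Z=L\vee R$.

*Step 2: the basic inequality.* Put $p=P(L=1)$ and $q=1-p$. All marginals are within two percent of $p$ and $q$. Let
$$u_i=P(X_i=0,X_{i+1}=1),\qquad d_i=P(X_i=1,X_{i+1}=0).$$
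Fix a step $1\le j\le m-1$. Write $X=X_j$, $Y=X_{j+1}$, $u=u_j$, $d=d_j$, and
$$a=P(L=0|X=1),\quad b=P(R=0|Y=1),\quad s=P(X=Y=0,Z=1),\quad f=P(X=Y=1,Z=0).$$
The chain keeps its value along any stretch, in either direction, with probability at least $0.99$. Counting the trajectories with a single change gives
$$pa\ge0.9\sum_{i<j}u_i,\qquad pb\ge0.9\sum_{i>j}d_i,\qquad s\ge0.9\Big(\sum_{i<j}d_i+\sum_{i>j}u_i\Big),\qquad f\ge0.9pab.\tag{5}$$
Quietness also gives that $s+u$ and $U=\sum_iu_i$ are at most $0.04\min(p,q)$, and that $f+ub\le0.001\min(p,q)$. Both $\log(1/s)$ and $\log(1/a)$ are $O(\Lambda)$.

The condition $I(X;Z)\ge I(X;Y)$ is equivalent to $I(X;Y|Z)\le I(X;Z|Y)$. To bound the right side, use the law of $Z$ given $X=Y=y$ as the reference law for each value $y$. This gives
$$I(X;Z|Y)\le d\log(1/s)+ub\log(1/a).$$

For the left side, consider a $2\times2$ table of total mass $M$ in which a cell has mass $t$ and its two neighbors have masses $x,y$. By the log-sum inequality, $M$ times the mutual information of the table is at least
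$$t\log\frac{tM}{(t+x)(t+y)}-t\ \ge\ t\log\frac M{t+x}-t-y.$$
For $Z=1$, use $t=s$, $x\le u$, $y\le d$ and $M\ge p$. For $Z=0$, use $t=f$, $x\le ub$, $y\le d$ and $M\ge0.99q$. We obtain
$$s\log\frac p{s+u}+f\log\frac ep\ \lesssim\ d\log\frac1s+ub\log\frac1a.\tag{6}$$

*Step 3: the last term rarely dominates.* Reversal exchanges the $u_i$ and the $d_i$. So we may assume that $d_j\le u_j$ for at least half of the steps. Call a step *steep* if the last term of (6) exceeds $d\log(1/s)$.

At a steep step, (6) gives $pa\lesssim\Lambda u$ and $s\lesssim\Lambda u$. By (5), $u\gtrsim U/\Lambda$. At each steep step after the first, it follows that $pa\gtrsim U/\Lambda$. The first term of (6) is increasing in $s$ in the present range, so
$$\Big(\sum_{i>j}u_i\Big)\log\frac pU\lesssim u\Big(\log\frac pU+\log\Lambda\Big).$$
The tail sum $\sum_{i\ge j}u_i$ thus shrinks by a factor $1-\Omega(1/\log\Lambda)$ at each such step. At every steep step it lies between $\Omega(U/\Lambda)$ and $U$. Hence there are $O(\log^2\Lambda)$ steep steps.

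*Step 4: the remaining steps.* Let $S$ be the set of steps with $d_j\le u_j$ that are not steep. Put $n=|S|$ and $\Delta=\sum_{j\in S}d_j$. We may suppose that $n\ge\Lambda/\log\Lambda$.

For every step in $S$, (5) gives $s+d\gtrsim\Delta$, and (6) gives $s\lesssim\Lambda d$. So $d_j\gtrsim\Delta/\Lambda$ throughout $S$.

Choose a step $i$ in the first third of $S$ and a step $j$ in the middle third, with $d_i,d_j\le4\Delta/n$. By (5) and (6) at step $i$, we have $u_j\lesssim\Lambda d_i$. At step $j$, therefore,
$$s\gtrsim\Delta,\qquad s+u\lesssim\Delta\log\Lambda,\qquad pa,\ pb\gtrsim n\Delta/\Lambda\ge\Delta/\log\Lambda.$$
Put $z=\Delta/p\le1$. Then $f\gtrsim z\Delta/\log^2\Lambda$ and $\log(1/s)\lesssim\log(e/p)\log(e/z)$. The second term of (6) now gives
$$z/\log^2\Lambda\lesssim\log(e/z)/n.$$
Since $\Lambda$ is large, $z\le\Lambda^{-1/2}$. Hence $\log(p/(s+u))\gtrsim\log\Lambda$, and the first term of (6) gives $\Delta\log\Lambda\lesssim\Lambda\Delta/n$. Thus $n\lesssim\Lambda/\log\Lambda$. Q.E.D.

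### 3.4 Gaussian Attributes

In a linear Gaussian network, each node is a linear function of its parents plus independent normal noise of positive variance. The weight of a pair is an increasing function of its absolute correlation.

**Proposition 3** *In a faithful linear Gaussian network of excess $k$, at most $O(k^2)$ arcs are missing.*

Proof: There are at most $k$ junctions. By Lemma 1, it suffices to bound by a constant the length $m\ge3$ of an exposed chain with a single witness $Z$.

Standardize the $X_j$, and choose signs so that their correlations $\rho_{ij}$ are positive. Put $\rho=\rho_{0,m+1}$. Replace $Z$ by its projection $AL+BR$, rescaled so that $A^2+B^2+2AB\rho=1$. This cannot decrease its absolute correlation with any $X_j$. Its correlation with $X_j$ is now $c_j=A\rho_{0j}+B\rho_{j,m+1}$.

If $A\ge0\ge B$, then $c_2\le\rho_{02}c_0<\rho_{12}$ and $-c_2\le-\rho_{2,m+1}c_{m+1}<\rho_{23}$. This contradicts exposure. So, up to the sign of $Z$, both $A$ and $B$ lie in $(0,1]$.

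Exposure now implies $\rho_{0,j-1}+\rho_{j+1,m+1}\ge1$. Passing to about half of the chain, we may assume $\rho\ge1/2$. By symmetry we may also assume $A\ge B$. Put
$$K=\rho^{-2}-1,\qquad b=B\rho,\qquad\alpha=A+b,\qquad x_j=(\rho_{0j}^{-2}-1)/K.$$
The $x_j$ increase from $0$ to $1$, and $\alpha^2=1-b^2K$. The condition $c_j\ge\rho_{j-1,j}$ reads $(\alpha+bKx_j)^2\ge1+Kx_{j-1}$. Since $x_j^2\le x_j$, it gives
$$x_{j-1}\le\kappa x_j-b^2,\qquad\text{where }\kappa=2\alpha b+b^2K=1-A^2+b^2.$$
Here $\kappa\le1$, and $\kappa\le B(2\rho+1-\rho^2)\le2B\le4b$. Hence $x_2\ge b^2/\kappa^2\ge1/16$. For $2\le j\le m$,
$$x_j-x_{j-1}\ge(1-\kappa)x_j+b^2\ge(1-\kappa+\kappa^2)/16\ge3/64.$$
So $m\le22$. Q.E.D.

## 4 Results on Worst-Case Networks

Call a node *captured* if it has more mutual information with some non-neighbor than with any of its neighbors. By (A), a captured node is an end of a false edge. So $n$ captured nodes force at least $n/2$ false edges.

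Capture is preserved by small perturbations. For a fixed graph, almost all parameters are faithful, both for discrete tables with fixed ranges [Meek, 1995] and for linear Gaussian models [Spirtes *et al.*, 1993]. Each construction below can therefore be made faithful by an arbitrarily small perturbation.

**Proposition 4** *For every $k\ge1$ and every sufficiently small $\gamma$, there are faithful $\gamma$-positive networks, each a rooted tree with $k$ additional arcs, that have*

*(a) attributes with at most three values and $\Omega(k\Lambda\log\Lambda)$ false edges;*

*(b) binary attributes and $\Omega(k\Lambda/\log\Lambda)$ false edges.*

Proof: Both constructions use a binary path $V_0\to\dots\to V_n$ and a node $Z$ with parents $V_0,V_n$. We show that $V_1,\dots,V_{n-1}$ are captured by $Z$ with a margin much larger than $\sqrt{n\gamma}$.

This suffices. Mix every table row with the uniform distribution, with weight $6\gamma$. All entries become at least $2\gamma$. The joint law changes by $O(n\gamma)$ in total variation, so each mutual information changes by $O(\sqrt{n\gamma})$. Then attach $k$ copies to a new root by arcs that have no effect, and perturb.

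Below, $h$ is the binary entropy function, and we use $h(x)\le x\log(e/x)$.

(a) Put $\lambda=\Lambda/3$, $T=e^{-\lambda}/4$ and $y_i=(1+4/\lambda)^{n-i}$. Take $n$ as large as possible subject to $y_1\le\lambda/4$, so that $n=\Theta(\Lambda\log\Lambda)$.

Let $V_0$ be a fair bit, and let the value $1$ always be copied along the path. Choose the transitions from $0$ so that
$$t_i:=P(V_0=0,V_i=1)=Te^{1-y_i}\qquad(1\le i\le n).$$
Let $Z=V_0+V_n$. Then $H(V_i|Z)=Th(t_i/T)\le t_iy_i$.

Put $t_0=0$ and $\varepsilon_i=t_i-t_{i-1}\le T$. All marginals on the path are at least $1/4$, so
$$H(V_i|V_{i-1})\ge\lambda\varepsilon_i,\qquad H(V_i|V_{i+1})\ge\lambda\varepsilon_{i+1}.$$
Moreover,
$$\varepsilon_i/t_i\ge1-e^{-4y_i/\lambda}\ge2y_i/\lambda,\qquad\varepsilon_{i+1}/t_i\ge y_i-y_{i+1}\ge2y_i/\lambda.$$
The margin is thus at least $t_iy_i\ge e^{-5\lambda/4}/4$, while $\sqrt{n\gamma}=\sqrt n\,e^{-3\lambda/2}$.

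(b) Take the largest $n$ with $n^{9n}\le1/\gamma$, so that $n=\Theta(\Lambda/\log\Lambda)$. Put $p=n^{-4n}$ and $d=p/n^2$. Let the path be stationary, with $P(V_i=1)=p$ and
$$P(V_i=1,V_{i+1}=0)=P(V_i=0,V_{i+1}=1)=d.$$
Let $Z=V_0\vee V_n$. We have $H(V_i|V_{i\pm1})\ge d\log(1/p)=4dn\log n$.

Also $P(Z=1)\le2p$ and $P(V_i=0,Z=1)\le nd$. The event $\{V_i=1,Z=0\}$ requires a change on each side of $V_i$, so its probability is at most $p\,i(n-i)/n^4\le d/4$. For large $n$, therefore,
$$H(V_i|Z)\le nd\log(2en)+(d/4)\log(4e/d)\le3dn\log n.$$
The margin is at least $d=n^{-4n-2}$, while $\sqrt{n\gamma}\le n^{(1-9n)/2}$. Q.E.D.

In particular, some restriction on the tables is necessary. Without one, a single additional arc can make a constant fraction of the draft false, even for binary attributes.

**Proposition 5** *For every $n\ge1$, there is a faithful linear Gaussian network that is a rooted tree with $2n$ additional arcs and has at least $n^2/2$ false edges.*

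Proof: Put $\tau_{n+1}=1$, $\tau_i=\tau_{i+1}^2/(4n)$ for $1\le i\le n$, and $\tau_0=0$. From a root $W$ of variance $1$, grow $n$ paths
$$W\to W_{j,1}\to\dots\to W_{j,n+1}.$$
Each node adds independent noise to its parent, so that $\mathrm{Var}\,W_{j,i}=1+\tau_i$. Add the nodes
$$S=\sum_j(W_{j,n+1}-W),\qquad Z_i=W+\tau_iS/n\quad(1\le i\le n).$$
The node $S$ has $n+1$ parents, and each $Z_i$ has two.

For $1\le i,j\le n$, the squared correlations of $W_{j,i}$ with $Z_i$, with its parent and with its child are, respectively,
$$\frac{1+\tau_i^2/n}{1+\tau_i},\qquad\frac{1+\tau_{i-1}}{1+\tau_i},\qquad\frac{1+\tau_i}{1+\tau_{i+1}}.$$
The first is the largest, because $\tau_{i-1}<\tau_i^2/n$ and $(1+\tau_i)^2<1+\tau_{i+1}$. So $n^2$ nodes are captured. Finally, give $S$ and the $Z_i$ a little noise, and perturb. Q.E.D.

The last result shows that excess cannot be replaced by the number of loops.

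**Proposition 6** *For every $N\ge4$, there is a faithful binary network on $N$ nodes, obtained by adding one arc to a polytree, whose table entries are at least $1/4$ and whose draft has at least $N-3$ false edges.*

Proof: Take roots $A,W_1,\dots,W_{N-3}$, where $A$ is a fair bit and each $W_i$ equals $1$ with probability $1/3$. Let
$$B=A\oplus W_1\oplus\dots\oplus W_{N-3},\qquad Z=A\oplus B,$$
with each of these two outputs flipped independently with probability $1/3$. Removing $A\to Z$ leaves a polytree.

The bit $A$ acts as a one-time pad, so $W_i$ has zero mutual information with every other node except $Z$. Its mutual information with $Z$ is positive. After a small perturbation, (A) puts every pair $(W_i,Z)$ in the draft. Q.E.D.

## 5 Discussion

For $k=0$, Lemma 1 recovers the exactness results of [Chow and Liu, 1968] and [Rebane and Pearl, 1987]. Our results show that the first is stable under additional arcs, for Gaussian or $\gamma$-positive networks, and that the second is not. They also bound the number of true arcs that the thickening phase of [Cheng *et al.*, 1997] has to restore. The correctness proof in that paper uses a monotonicity assumption, which [Chickering and Meek, 2006] showed to conflict with faithfulness in most networks. We do not use it.

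The closest structural result we know is that of [Margolin *et al.*, 2006]. Their graph contains the Chow–Liu tree, and they prove that it has no false edges if the data processing inequalities are assumed to hold along shortest paths. We allow these inequalities to fail and count the resulting errors.

Other studies of distributions that are not trees use a different target. [Tan *et al.*, 2011] and [Duan and Dunson, 2021] study recovery of the population spanning tree from samples, and [Bhattacharyya *et al.*, 2021] study its Kullback–Leibler error. Our bounds describe how far the population Chow–Liu tree is from the true graph. We know of no earlier bound of this kind in terms of the number of additional arcs.

Some of the tools have familiar sources. The exact case of Lemma 2 is a form of the double Markovity lemma [Csiszár and Körner, 2011], with $W$ playing the role of the common part of [Gács and Körner, 1973]. The quantitative form proved here, with its factor $1/(1+\sigma)$, is what yields the sharp rate. Fact (C) is Doeblin's contraction argument. The reduction to likelihood ratio tests in Proposition 2 is standard in channel quantization [Kurkoski and Yagi, 2014].

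The results have three limitations. The constants are large, so the bounds say nothing useful about networks as small as ALARM. The lower bounds rely on very small differences of mutual information, which a moderate sample would not resolve. Finally, we have not determined the best dependence on $r$.
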